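\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,paralist,booktabs,fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Adv}{Adv}

\title{De-Anonymizing Temporal Graphs Under Unknown Time Warping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two temporal networks on the same individuals can often be matched vertex by vertex even if their clocks disagree.
Dynamic temporal graph warping does this by optimizing jointly over a vertex mapping and a time alignment, which is NP-hard in the worst case.
We determine what the unknown clock costs on random instances with $n$ vertices, $T$ layers, and Gaussian vertex signatures of small correlation $\rho$.
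Statistically it costs nothing: $(4+o(1))\rho^{-2}\ln n$ shared layers suffice, as with synchronized clocks.
Computationally, for every family of admissible warps, one sequence of overlap numbers yields both an algorithm and a lower bound.
For a Sakoe-Chiba band of $w$ diagonals in which a fraction $\kappa$ of the layers is shared, we obtain a sharp transition at $T=2w\ln(1/\rho)/(\kappa\rho)^2$.
Polynomial time suffices above it, and the complexity is $\exp(\rho^{-2+o(1)})$ below it.
For a randomly drifting clock, the complexity instead decreases smoothly, as $\exp(\rho^{-4+o(1)}/T)$.
The lower bounds are proved for statistical queries and for low-degree polynomials.
\end{abstract}

\section{Introduction}
A temporal graph records how the links among a fixed set of individuals change over time.
If two such graphs describe the same individuals, then the behavior of a vertex in one of them may reveal its identity in the other.
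A single layer carries little evidence, but the evidence accumulates over many layers, provided that one knows which layers belong together.

Froese, Jain, Niedermeier, and Renken~\cite{FJNR} introduced \emph{dynamic temporal graph warping} (dtgw) for the case that this is not known.
It summarizes each vertex in each layer by a signature, such as its degree, and optimizes over a vertex mapping and a warping path.
Either one is easy to find given the other, but the joint problem is NP-hard.
Their alternating heuristic nevertheless de-anonymized real contact networks.
When the time axes were distorted at random, its success rate fell from 86\% to 65\% on one data set and from 38\% to 10\% on another.

This raises a question that worst-case complexity cannot answer.
Does an unknown clock destroy the information that identifies the vertices, or does it only make that information hard to extract?
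And how many layers does an efficient method need?
We answer both questions in a Gaussian model with weakly correlated signatures and no seeds (pre-matched vertices).

\paragraph*{Related Work.}
With a known clock, our model is Gaussian database alignment, whose exact recovery threshold is due to Dai, Cullina, and Kiyavash~\cite{DCK}.
Bakirtas and Erkip study databases with deleted or repeated columns.
They treat a fixed noise distribution using seeds~\cite{BE1}, and adversarial deletions without noise~\cite{BE2}.
Wang and Hu~\cite{WH} show that an unknown covariance does not change the statistical thresholds in dimension $o(\sqrt{n\log n})$, and they give low-degree lower bounds for unknown rotations.
We know of no earlier computational threshold for matching under time warping.

We use several known ideas.
Unpredictable paths are due to Benjamini, Pemantle, and Peres~\cite{BPP} and H\"aggstr\"om and Mossel~\cite{HM}.
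Arias-Castro et al.~\cite{ACHZ} used them as hard priors for detecting a path in Gaussian noise.
They also tested by summing over a strip, and found a fourth-power law for random walks.
Their limits are statistical, whereas ours are computational.
Hermite expansions for shuffled databases appear in~\cite{EH}, and overlaps of two samples from a prior are a standard indicator of hardness~\cite{FP}.
The passage from a bound on the low-degree advantage to evidence against recovery follows Li~\cite{Li}.

\paragraph*{Our Contributions.}
First, an exact optimum of a dtgw-type objective recovers all vertices at the known-clock threshold, for every clock (Theorem~\ref{thm:optimum}).

Second, we treat the computational cost of an \emph{arbitrary} family $\mathcal A$ of clocks.
Let $q_k(\mathcal A)$ be the smallest possible $k$-th moment norm of the overlap of two independent, identically distributed clocks from $\mathcal A$.
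\begin{compactitem}
\item If $\rho^2q_k\ge(2+\varepsilon)\ln(1/\rho)$, then $n^{O(k)}$ time suffices, given a table depending only on $\mathcal A$ and $k$ (Theorem~\ref{thm:general}).
\item If $\rho^2q_k\le(1-\varepsilon)\ln k$ for a superpolylogarithmic $k\le\rho^{-2}$, then there is a low-degree barrier up to degree $k^{1-o(1)}$ (Theorem~\ref{thm:lowdeg} and Corollary~\ref{cor:hidden}). Under a mild tail condition, $e^{\Omega(k)}$ statistical queries are also necessary (Theorem~\ref{thm:sq}).
\item If $\rho^2q_k=o(1/k)$, then polynomials of degree $k$ cannot even detect the correlation, even if they see all edges (Theorem~\ref{thm:lowdeg}).
\end{compactitem}
The two sides are linked by a duality that turns the absence of a hard prior into a short list of weighted relaxations of warping paths.

Third, we work out the standard families (Theorems~\ref{thm:band} and~\ref{thm:drift}).
In each row of the following table, $(4+o(1))\rho^{-2}\ln n$ shared layers contain enough information.
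\begin{center}
\begin{tabular}{lll}
\toprule
clock & polynomial time from & complexity below that\\
\midrule
band of $w$ diagonals & $T=(2+o(1))\,w\ln(1/\rho)/(\kappa\rho)^2$ & $\exp(\rho^{-2+o(1)})$\\
random drift & $T=\rho^{-4+o(1)}$ & $\exp(\rho^{-4+o(1)}/T)$\\
no band constraint & no $T\le n^{O(1)}$ & $\exp(\rho^{-2+o(1)})$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds are ordinary algorithms.
The lower bounds are unconditional in the two restricted models; for arbitrary algorithms they are evidence only.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} defines the problem.
Lower bounds are in Section~\ref{sec:hard} and algorithms in Section~\ref{sec:alg}.
Section~\ref{sec:app} applies both to bands and random drift, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
Let $[T]\coloneqq\{1,\dots,T\}$.
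For a matrix $K$, we write $\|K\|$ for the spectral norm and $\|K\|_F$ for the Frobenius norm.
For a random variable $L$, let $\|L\|_k\coloneqq(\E|L|^k)^{1/k}$.

\paragraph*{Temporal Graphs.}
A temporal graph is a sequence of $T$ (possibly weighted) graphs on the vertex set $[n]$, called \emph{layers}.
Its real vertex signatures form an $n\times T$ matrix $X$.
Row $X_u$ belongs to vertex $u$ and column $X^i$ to layer $i$.

\paragraph*{Clocks.}
Elements of $[T]^2$ are \emph{cells}.
A \emph{clock} is a set $A$ of cells that is strictly increasing in both coordinates.
Up to conventions at the ends, clocks are the sets of cells that a warping path enters by diagonal steps.
If $(i,j)\in A$, then layer $i$ of the first graph and layer $j$ of the second are \emph{partners}.
We write $K(A)\coloneqq\sum_{(i,j)\in A}K_{ij}$.
The indicator matrix $\one_A$ has spectral norm at most one.

\paragraph*{Asymptotics.}
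Throughout, $n\to\infty$, a constant $\gamma<1/3$ is fixed, and
\[
T\le n^{O(1)},\qquad n^{-\gamma}\le\rho\le(\ln n)^{-\omega(1)},\qquad \ell\coloneqq\ln(1/\rho),\qquad \Lambda\coloneqq\lceil\ln n\rceil .
\]
Thus every fixed power of $\Lambda$ is $\rho^{-o(1)}$.
The numbers $\varepsilon,\delta,\kappa\in(0,1)$ are constants, and ``whp'' means with probability $1-o(1)$.
Algorithms know these parameters and compute with real numbers.

\paragraph*{Gaussian Bilinear Forms.}
We need the following standard estimates.

\begin{lemma}\label{lem:gauss}
Let $x,y$ be jointly Gaussian centered vectors, each with identity covariance, whose cross-covariance has spectral norm at most $\rho$.
Let $K\ne0$ and $S\coloneqq x^\top Ky-\E[x^\top Ky]$.
\begin{compactenum}[i)]
\item If $|\lambda|\|K\|\le1/4$, then $\ln\E e^{\lambda S}=(1+O(\rho+|\lambda|\|K\|))\,\lambda^2\|K\|_F^2/2$.
\item $\Pr(|S|\ge\Lambda^2\|K\|_F)=n^{-\omega(1)}$.
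\item If $\|K\|_F=1$, $t\to\infty$, and $t\|K\|\to0$, then $\Pr(S\ge t)=e^{-(1+o(1))t^2/2}$.
\end{compactenum}
\end{lemma}
\begin{proof}
The covariance $\Sigma$ of $(x,y)$ has eigenvalues in $[1-\rho,1+\rho]$.
Let $\sigma_r$ be the eigenvalues of $\frac12\Sigma^{1/2}\left(\begin{smallmatrix}0&K\\K^\top&0\end{smallmatrix}\right)\Sigma^{1/2}$.
Then $S=\sum_r\sigma_r(g_r^2-1)$ for independent standard Gaussians $g_r$, where $|\sigma_r|\le\|K\|$ and $\sum_r\sigma_r^2=(1+O(\rho))\|K\|_F^2/2$.
Since $\ln\E e^{s(g_r^2-1)}=s^2(1+O(|s|))$ for $|s|\le1/4$, we get i).
Markov's inequality with $\lambda=\pm1/(4\|K\|_F)$ gives ii).
In iii), we have $t^{-2}\ln\E e^{\theta tS}\to\theta^2/2$ for every real $\theta$, so the G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{DZ} applies to $S/t$ with speed $t^2$.
\end{proof}

\section{Warped De-Anonymization}\label{sec:model}
Given a clock $A$ and a permutation $\pi$ of $[n]$, an \emph{instance} is a pair $X,Y$ of $n\times T$ matrices with jointly Gaussian standard entries.
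The entries $X_{ui}$ and $Y_{\pi(u)j}$ have correlation $\rho$ for all $u\in[n]$ and $(i,j)\in A$.
All other pairs of distinct entries are uncorrelated.
So a layer without a partner is a moment that only one network recorded.
A vertex pair $(u,v)$ is \emph{true} if $v=\pi(u)$ and \emph{false} otherwise.

Such instances arise from degrees.
In the \emph{edge model}, each temporal graph has independent standard Gaussian edge weights.
For $(i,j)\in A$, the weight of $\{u,v\}$ in layer $i$ of the first graph has correlation $\rho$ with that of $\{\pi(u),\pi(v)\}$ in layer $j$ of the second.
The weighted degrees of a layer have covariance $\Sigma=(n-2)I+\one\one^\top$, which commutes with permutations.
Multiplying every degree vector by $\Sigma^{-1/2}$ therefore gives exactly an instance.

We call $A$ \emph{long} if $|A|\ge(4+\delta)\rho^{-2}\ln n$.
Let $\mathcal A$ be a known family of long clocks.

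\begin{center}
\begin{minipage}{0.93\textwidth}
\textsc{Warped De-Anonymization for $\mathcal A$}\\
\textbf{Input:} An instance generated from an unknown $A\in\mathcal A$ and an unknown $\pi$.\\
\textbf{Task:} Output $\pi$ whp, whatever $A$ and $\pi$ are.
\end{minipage}
\end{center}

The constant $4$ cannot be lowered.
If $|A|\le(4-\delta)\rho^{-2}\ln n$ and $\pi$ is uniform, then every estimator finds $\pi$ with probability $o(1)$, even if it knows $A$~\cite[Theorem~2]{DCK}.

The counterpart of the dtgw objective in this model is the score
\[
\Phi(A',\pi')\coloneqq\sum_{(i,j)\in A'}\sum_{u\in[n]}\bigl(X_{ui}Y_{\pi'(u)j}-\rho/2\bigr).
\]
As in~\cite{FJNR}, it can be maximized in polynomial time over $A'$ for fixed $\pi'$ by dynamic programming, and over $\pi'$ for fixed $A'$ by solving an \textsc{Assignment Problem}.

\begin{observation}\label{obs:score}
If $A$ is long, then whp $\Phi(A,\pi)=(1+o(1))\rho n|A|/2\ge2\rho^{-1}n\ln n$.
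If $X$ and $Y$ are independent, then $\max\Phi<1.5\rho^{-1}n\ln n$ with probability at least $1-e^{-n}$.
\end{observation}
\begin{proof}
The first claim is Chebyshev's inequality.
For the second, Lemma~\ref{lem:gauss}~i) gives $\E e^{0.9\rho\Phi(A',\pi')}\le e^{-0.04\rho^2n|A'|}$.
There are at most $T^{2m}$ clocks of size $m$, and $\rho^2n\ge n^{1/3}$.
Hence these expectations sum to at most $2\,n!$, and the failure probability is at most $2\,n!\,n^{-1.35n}\le e^{-n}$.
\end{proof}

\paragraph*{Overlap Numbers.}
A \emph{prior} $\mu$ is a distribution on clocks.
Its \emph{overlap} is $L\coloneqq|A\cap A'|$, where $A$ and $A'$ are independent samples from $\mu$.
For an integer $k\ge1$, we define
\[
q_k(\mathcal A)\coloneqq\min\{\|L\|_k:\mu\text{ is a prior on }\mathcal A\}.
\]

\section{Computational Hardness}\label{sec:hard}
We call a prior \emph{$(k,\varepsilon)$-unpredictable} if $\Lambda^{\omega(1)}\le k\le\rho^{-2}$ and $\rho^2\|L\|_k\le(1-\varepsilon)\ln k$.
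For such a prior, let $q\coloneqq e^{\varepsilon/2}\|L\|_k$.
Markov's inequality, $e^{\varepsilon/2}(1-\varepsilon)\le1-\varepsilon/2$, and $\rho^2\ln k\to0$ give
\begin{equation}\label{eq:tail}
\Pr(L>q)\le e^{-\varepsilon k/2}\qquad\text{and}\qquad(1-\rho^2)^{-q}\le2k^{1-\varepsilon/2}.
\end{equation}

\subsection{Statistical Queries}
We use the statistical query model~\cite{Kearns,FGRVX} for the distribution of a random vertex pair.
Let $P_A$ be the law of $(X_u,Y_v)$ for a true pair, and let $Q$ be its law for a false pair, which is standard Gaussian.
Norms and inner products of functions refer to $L^2(Q)$.

A \emph{query} is any function $\varphi\in L^2(Q)$ of two signature sequences, such as their dynamic time warping distance.
Its average over all $n^2$ vertex pairs has expectation $(1-\frac1n)\E_Q\varphi+\frac1n\E_{P_A}\varphi$.
An oracle of \emph{tolerance} $\tau$ returns this number up to an error of $\tau\|\varphi\|/n$.
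Equivalently, it returns $\E_{P_A}\varphi$ up to an error of $\tau\|\varphi\|$.
For centered $\varphi$ and independent $X,Y$, the actual average has standard deviation at least $\|\varphi\|/n$.
So $\tau=1$ corresponds to the sampling error of one query, and $\tau=\sqrt{\ln M}$ to the largest error among $M$ queries.

Queries may be adaptive, and all other computation is free.
The goal is a \emph{linkage rule}: a $\{0,1\}$-valued function $\psi$ with $\E_{P_A}\psi\ge1/2$ and $\E_Q\psi\le1/n$.
The \emph{query complexity} of $\mathcal A$ is the least $M\ge3$ such that $M$ queries of tolerance $\sqrt{\ln M}$ yield a linkage rule with probability at least $1/2$, for every $A\in\mathcal A$ and every oracle.

\begin{observation}\label{obs:rule}
A linkage rule can be computed from a long clock $A$.
Every family of long clocks has query complexity at most $\exp(O(\rho^{-2}\Lambda^2))$.
\end{observation}
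\begin{proof}
For a clock $A'$ of size $m\coloneqq\lceil4\rho^{-2}\ln n\rceil$, let $\psi_{A'}$ indicate that $\sum_{(i,j)\in A'}x_iy_j\ge\frac34\rho m$.
By Lemma~\ref{lem:gauss}~iii), $\E_Q\psi_{A'}\le1/n$.
If $A'\subseteq A$, then $\E_{P_A}\psi_{A'}\to1$.
There are at most $T^{2m}$ such functions.
Querying all of them reveals each $\E_{P_A}\psi_{A'}$ up to $\tau/\sqrt n=o(1)$.
\end{proof}

\begin{theorem}\label{thm:sq}
Let $\mu$ be $(k,\varepsilon)$-unpredictable with $\ln\E e^{3\rho^2L}=o(k)$, and let $\tau\ge1$.
Consider a randomized algorithm that makes at most $\exp(\min\{\tau^2k^{\varepsilon/3},\varepsilon k/30\})$ queries of tolerance $\tau$.
For some clock in the support of $\mu$ and some oracle, it outputs a linkage rule with probability $o(1)$.
In particular, the support of $\mu$ has query complexity at least $e^{\varepsilon k/30}$.
\end{theorem}

\begin{proof}
The idea is to condition the prior on an event on which every query is nearly constant.

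Let $v_A\coloneqq dP_A/dQ$ and let $h_r$ be the orthonormal Hermite polynomials.
Mehler's formula gives $v_A=\sum_{S\subseteq A}\chi_S$, where
\[
\chi_S\coloneqq\prod_{(i,j)\in S}\ \sum_{r\ge1}\rho^rh_r(x_i)h_r(y_j).
\]
A clock is determined by its two coordinate projections.
So for distinct clocks $S,S'$, some variable occurs in just one of $\chi_S,\chi_{S'}$, and these functions are orthogonal.
As $\|\chi_S\|^2=(\rho^2/(1-\rho^2))^{|S|}$, we obtain $\langle v_A,v_{A'}\rangle=(1-\rho^2)^{-|A\cap A'|}$.

Call a set $E$ of clocks \emph{large} if $\mu(E)\ge e^{-\varepsilon k/10}$, and let $m_E\coloneqq\E[v_A\mid A\in E]$.
For large $E$, inequality~\eqref{eq:tail} and Cauchy--Schwarz give
\[
\|m_E\|^2=\E\bigl[(1-\rho^2)^{-L}\mid A,A'\in E\bigr]
\le2k^{1-\varepsilon/2}+e^{\varepsilon k/5}\bigl(e^{-\varepsilon k/2}\,\E e^{3\rho^2L}\bigr)^{1/2}\le3k^{1-\varepsilon/2}.
\]
Let $\lambda\coloneqq60k^{-\varepsilon/2}/\varepsilon$, and fix a large set $E$ that maximizes
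\[
\Psi(E)\coloneqq\|m_E\|^2+\lambda\ln\mu(E).
\]
The set of all clocks has $\Psi\ge0$.
Hence $\ln\mu(E)\ge-3k^{1-\varepsilon/2}/\lambda=-\varepsilon k/20$.
From now on, $A$ is drawn from $\mu$ conditioned on $E$.

Let $\|\varphi\|=1$, and let $c_\varphi$ be a median of $\langle\varphi,v_A\rangle=\E_{P_A}\varphi$.
Let $E'\subseteq E$ be the set where $\langle\varphi,v_A\rangle>c_\varphi+\tau$, let $E''\coloneqq E\setminus E'$, and let $p\coloneqq\mu(E')/\mu(E)\le1/2$.
We claim that
\begin{equation}\label{eq:conc}
p\le\max\{e^{-\varepsilon k/20},\,e^{1-\tau^2/(8\lambda)}\}.
\end{equation}
Suppose that $p\ge e^{-\varepsilon k/20}$.
Then $E'$ and $E''$ are both large.
Since $m_E=p\,m_{E'}+(1-p)m_{E''}$, maximality yields
\[
0\ge p\Psi(E')+(1-p)\Psi(E'')-\Psi(E)=p(1-p)\|m_{E'}-m_{E''}\|^2-\lambda H(p),
\]
where $H(p)\le p(1+\ln(1/p))$ is the binary entropy.
Thus $\|m_{E'}-m_{E''}\|^2\le2\lambda(1+\ln(1/p))$.
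On the other hand, $\langle\varphi,v_A\rangle$ is at most $c_\varphi$ on at least half of $E''$ and at most $c_\varphi+\tau$ on the rest.
Hence $\langle\varphi,m_{E'}-m_{E''}\rangle\ge\tau/2$, which proves~\eqref{eq:conc}.
The lower tail is symmetric.

Let the oracle answer $c_\varphi$ whenever this is within the tolerance, and the exact value otherwise.
Fix the random bits of the algorithm, and consider the run in which all answers are medians.
Its queries and its output $\psi$ do not depend on $A$.
By~\eqref{eq:conc} and a union bound, this is the actual run whp.
If $\E_Q\psi\le1/n$, then the mean of $\E_{P_A}\psi$ over $A$ is $\langle\psi,m_E\rangle\le\sqrt{3k/n}=o(1)$.
So $\psi$ is a linkage rule with probability $o(1)$.
Averaging over the random bits completes the proof.
\end{proof}

\subsection{Low-Degree Polynomials}
Our second model sees the whole instance at once.
Let $\mathbb P$ be the law of an instance with $A\sim\mu$ and uniform $\pi$, and let $\mathbb Q$ be the law with independent $X$ and $Y$.
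The \emph{degree-$D$ advantage} is $\Adv_D\coloneqq\sup_f\E_{\mathbb P}f/(\E_{\mathbb Q}f^2)^{1/2}$, taken over nonzero polynomials of degree at most $D$ in the input.
If $\Adv_D=1+o(1)$, then the means of every such polynomial under $\mathbb P$ and $\mathbb Q$ differ by a vanishing fraction of its standard deviation under $\mathbb Q$.
For $D$ superlogarithmic in the input size, this is commonly taken as evidence against polynomial-time tests~\cite{KWB}.

\begin{theorem}\label{thm:lowdeg}
\begin{compactenum}[i)]
\item If $\mu$ is $(k,\varepsilon)$-unpredictable and $D\le k/\Lambda^2$, then $\Adv_D^2\le\exp(5k^{1-\varepsilon/2})$.
\item If $D\rho^2\|L\|_D\to0$, then $\Adv_D=1+o(1)$, even for polynomials in all weights of the edge model.
\end{compactenum}
\end{theorem}
\begin{proof}
The Hermite products $h_\alpha(X)h_\beta(Y)$ form an orthonormal basis under $\mathbb Q$, so
\[
\Adv_D^2=\sum_{|\alpha|+|\beta|\le D}\bigl(\E_{\mathbb P}[h_\alpha(X)h_\beta(Y)]\bigr)^2.
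\]
Given $(A,\pi)$, the expectation is $\rho^{|\alpha|}$ if all layers used by $\alpha$ have partners and $(A,\pi)$ maps $\alpha$ to $\beta$.
Otherwise it is zero.
Expand the square using an independent copy $(A',\pi')$.
If both copies map $\alpha$ to $\beta$, then $A$ and $A'$ map the layers of $\alpha$ increasingly onto the same set, so they agree on these layers.
The remaining condition is that the uniform permutation $\pi^{-1}\pi'$ fixes $\alpha$.
By Burnside's lemma,
\[
\Adv_D^2=\E\sum_{j\le D/2}\rho^{2j}N_j(L),
\]
where $N_j(L)$ counts the multi-indices of degree $j$ on $L$ given layers up to renaming vertices.
The same derivation applies to the edge model.

i) For signatures, such an orbit is a multiset of nonzero vectors in $\mathbb N_0^L$, one for each vertex used.
If $L\le q$, then by~\eqref{eq:tail} the sum is at most
\[
\prod_{a\in\mathbb N_0^L\setminus\{0\}}(1-\rho^{2|a|})^{-1}\le\exp\bigl(2(1-\rho^2)^{-L}\bigr)\le\exp(4k^{1-\varepsilon/2}).
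\]
The sum never exceeds $(nT+1)^D=e^{o(k)}$, so the event $L>q$ contributes $o(1)$.

ii) In the edge model, a multi-index of degree $j\ge1$ touches at most $2j$ vertices, which we may rename into $[2j]$.
Hence $N_j(L)\le\binom{2j^2L+j}{j}\le(9jL)^j$ for $L\ge1$, and $N_j(0)=0$.
It follows that $\Adv_D^2-1\le\sum_{j\ge1}(9D\rho^2\|L\|_D)^j=o(1)$.
\end{proof}

Part~i) does not rule out detecting the correlation.
However, a recovered mapping certifies the correlation with a far smaller error than this advantage suggests is possible.
Following Li~\cite{Li}, we express this through a larger testing problem.

\begin{corollary}\label{cor:hidden}
Let $\mu$ be a $(k,\varepsilon)$-unpredictable prior on $\mathcal A$, and let $M\coloneqq\lceil e^{k/\Lambda^4}\rceil$.
Consider $M$ independent instances, where either all come from $\mathbb Q$, or a uniformly chosen one comes from $\mathbb P$ instead.
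This problem has advantage $1+o(1)$ at degree $\lfloor k/\Lambda^2\rfloor=\omega(\ln M)$.
Any $M^{O(1)}$-time algorithm for \textsc{Warped De-Anonymization} for $\mathcal A$ would solve it in time polynomial in its size, with vanishing error.
\end{corollary}
\begin{proof}
The likelihood ratio is an average of $M$ likelihood ratios in disjoint variables.
So the squared advantage is $1+(\Adv_D^2-1)/M=1+o(1)$.
For the test, run the algorithm on each instance, stopping at its time bound.
Accept if some output $\hat\pi$ satisfies $\max_{A'}\Phi(A',\hat\pi)\ge1.5\rho^{-1}n\ln n$.
Both errors vanish by Observation~\ref{obs:score}, since $Me^{-n}\to0$.
\end{proof}

\section{Algorithms}\label{sec:alg}
We first show that the maximizer of $\Phi$ is correct.
We then find it from a weak hint about the clock, and finally derive such hints from the overlap numbers.

\subsection{The Exact Optimum}
\begin{theorem}\label{thm:optimum}
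If $A$ is long, then whp $(A,\pi)$ is the unique maximizer of $\Phi$ over all clocks and permutations.
\end{theorem}
\begin{proof}
Consider $(A',\pi')\neq(A,\pi)$, where $\pi'$ differs from $\pi$ on $d$ vertices.
Let $m\coloneqq|A|$, $m'\coloneqq|A'|$, $c\coloneqq|A\cap A'|$, and $h\coloneqq|A\triangle A'|$.
Fix $\eta>0$ so small that $(1-2\eta)\rho^2m/4\ge(1+\delta/8)\ln n$.

\emph{Case 1: $d\le n/2$.}
Up to a constant, $\Phi(A',\pi')-\Phi(A,\pi)$ is a bilinear form in $X$ and $Y$.
Its matrix has spectral norm at most $2$ and squared Frobenius norm $F\coloneqq2dc+nh$.
The difference has mean $-\rho F/2$.
By Lemma~\ref{lem:gauss}~i) with $\lambda=\rho/2$, it is nonnegative with probability at most $e^{-(1-o(1))\rho^2F/8}$.
We have $F\ge2d(c+h)\ge2dm$ and $F\ge nh$, so this probability is at most
\[
\exp\bigl(-(1-\eta)\rho^2dm/4-\eta\rho^2nh/16\bigr).
\]
There are at most $n^dT^{2h}$ pairs for each $(d,h)\ne(0,0)$.
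Since $\rho^2n\ge n^{1/3}$, the total is $o(1)$.

\emph{Case 2: $d>n/2$.}
By Observation~\ref{obs:score}, it suffices to exclude that $\Phi(A',\pi')\ge(1-o(1))\rho nm/2$.
The score $\Phi(A',\pi')$ has mean $\rho(n-d)c-\rho nm'/2$.
Its matrix has spectral norm at most $1$ and squared Frobenius norm $nm'$.
With $\lambda=\rho/2$, the probability in question is at most $e^{-\rho^2G}$, where
\[
G=(1-o(1))\frac{nm}4-\frac{(n-d)c}2+(1-o(1))\frac{nm'}8 .
\]
Now $(n-d)c/2\le(n-d)m/4+nc/8$ and $c\le(1-\eta)m'+\eta m$.
Using $n<2d$, we get $G\ge(1-2\eta)dm/4+\eta nm'/16$.
There are at most $n^dT^{2m'}$ pairs for each $(d,m')$, so the total is again $o(1)$.
\end{proof}

\subsection{Recovery from a Template}
A \emph{template} is a $T\times T$ matrix $K$ with $\|K\|_F=1$.
It is \emph{good} for $A$ if
\[
\rho K(A)\ge a\coloneqq\sqrt{(2+\varepsilon)\ell}.
\]
Decreasing $\varepsilon$ if necessary, we assume that $\gamma(3+\varepsilon)<1$.
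A good template may be far too weak to identify a typical vertex.
However, true pairs are overrepresented among the pairs with a high score $X_u^\top KY_v$, and this suffices to read off the clock.
The algorithm thus alternates between time and vertices like the heuristic of~\cite{FJNR}, but it starts from a template and passes through a many-to-many vertex relation.

\begin{theorem}\label{thm:template}
Let $\mathcal K$ be a list of templates, chosen independently of the input, that contains a good template for the long clock $A$.
Then $(A,\pi)$ can be found whp in $|\mathcal K|\cdot n^{O(1)}$ time.
If $|\mathcal K|=1$, then $A$ can also be found with $T^4$ queries of tolerance $\rho^{-o(1)}$.
\end{theorem}
\begin{proof}
For each $K\in\mathcal K$, do the following.
\begin{compactenum}[(1)]
\item While $\|K\|>\sqrt\rho$, subtract a top singular component from $K$ and rescale to Frobenius norm one. Discard $K$ if it vanishes.
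\item For each $z=(i,j,i',j')\in[T]^4$, obtain $K^z$ from $K$ by setting rows $i,i'$ and columns $j,j'$ to zero. Compute
\[
W^z\coloneqq\{(u,v):X_u^\top K^zY_v\ge2a\},\qquad C^z\coloneqq|W^z|^{-1/2}\sum_{(u,v)\in W^z}X_{ui}Y_{vj},
\]
where $C^z\coloneqq0$ if $W^z$ is empty.
\item Let $\hat A$ consist of the cells $(i,j)$ with $C^{(i,j,i',j')}\ge\Lambda^2$ for all $i',j'$. If $\hat A$ is a clock, then compute a maximizer $\hat\pi$ of $\Phi(\hat A,\cdot)$.
\end{compactenum}
Return the candidate $(\hat A,\hat\pi)$ with the largest score.
By Theorem~\ref{thm:optimum}, it suffices to show that a fixed good template gives $\hat A=A$ whp.

\emph{Step (1) preserves goodness.}
Let $\sigma>\sqrt\rho\ge2\rho$ be the removed singular value.
Since $\|\one_A\|\le1$, the subtraction lowers $K(A)$ by at most $\sigma$.
As $K(A)\ge1/\rho$, we have
\[
K(A)-\sigma\ge K(A)(1-\sigma^2/2)\ge K(A)\sqrt{1-\sigma^2}.
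\]
Thus $K$ does not vanish, and after rescaling $K(A)$ has not decreased.
The rank drops in each round, so there are at most $T$ rounds.

\emph{Every $W^z$ contains enough true pairs.}
Let $s(u,v)\coloneqq X_u^\top KY_v$.
Each row and column of $K$ has norm at most $\sqrt\rho$, so $\|K-K^z\|_F\le2\sqrt\rho$.
The mean of $X_u^\top(K-K^z)Y_v$ is at most $4\rho$ in absolute value.
By Lemma~\ref{lem:gauss}~ii), with probability $1-n^{-\omega(1)}$,
\begin{equation}\label{eq:sandwich}
|s(u,v)-X_u^\top K^zY_v|\le1\qquad\text{for all }u,v,z.
\end{equation}
The mean of $s(u,v)$ is at least $a$ for a true pair and zero for a false pair.
Let $p_1$ be the probability that a true pair has $s\ge2a+1$, and $p_0$ the probability that a false pair has $s\ge2a-1$.
Lemma~\ref{lem:gauss}~iii) gives
\[
p_1\ge\rho^{1+\varepsilon/2+o(1)}\qquad\text{and}\qquad p_0=\rho^{4+2\varepsilon+o(1)}.
\]
The $n$ true pairs are independent.
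By~\eqref{eq:sandwich} and the inequalities of Chebyshev and Markov, whp every $W^z$ contains $t_z\ge np_1/2$ true pairs and at most $\Lambda n^2p_0$ false pairs.
Then
\[
\frac{\rho^2t_z^2}{|W^z|}\ge\frac12\min\Bigl\{\frac{\rho^2np_1}{2},\frac{\rho^2p_1^2}{4\Lambda p_0}\Bigr\}
\ge\min\{n\rho^{3+\varepsilon/2+o(1)},\,\rho^{-\varepsilon+o(1)}\}\ge4\Lambda^4 .
\]

\emph{Step (3) finds $A$.}
The relation $W^z$ does not use the columns $X^i,X^{i'},Y^j,Y^{j'}$.
If $(i,j)\in A$, then $(X^i,Y^j)$ is independent of all other columns, and hence of $W^z$, for all $i',j'$.
Given $W^z$, the form $C^z$ then has mean $\rho t_z/\sqrt{|W^z|}\ge2\Lambda^2$.
If $(i,j)\notin A$, then choose $j'$ as the partner of $i$ and $i'$ as the partner of $j$ (arbitrarily if there is none).
Now $X^i$, $Y^j$, and $W^z$ are independent, so $C^z$ has conditional mean zero.
By Lemma~\ref{lem:gauss}~ii), whp all these forms differ from their conditional means by less than $\Lambda^2$.
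Hence $\hat A=A$.

For the last claim, query $\varphi_z(x,y)\coloneqq x_iy_j\one[x^\top K^zy\ge2a]$ for every $z$.
By~\eqref{eq:sandwich}, $\|\varphi_z\|\le\rho^{2+\varepsilon-o(1)}$.
If $(i,j)\in A$, then the same independence gives $\E_{P_A}\varphi_z\ge\rho^{2+\varepsilon/2+o(1)}$ for all $i',j'$.
Otherwise $\E_{P_A}\varphi_z=0$ for some $i',j'$.
Comparing the answers with $\rho^{2+3\varepsilon/4}$ determines $A$.
\end{proof}

\begin{corollary}\label{cor:brute}
For the family of all long clocks, \textsc{Warped De-Anonymization} is solvable in $\exp(O(\rho^{-2}\Lambda^2))$ time.
\end{corollary}
\begin{proof}
Use the templates $\one_{A'}/\sqrt m$ for all clocks $A'$ of size $m\coloneqq\lceil3\ell/\rho^2\rceil$. Those with $A'\subseteq A$ are good.
\end{proof}

\subsection{Templates for Arbitrary Families}
\begin{lemma}\label{lem:dual}
For every family $\mathcal A$ of long clocks and every $k\ge1$, there is a list of at most $T^{2k}$ templates such that each $A\in\mathcal A$ satisfies $K(A)\ge\sqrt{q_k(\mathcal A)}$ for some $K$ in the list.
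\end{lemma}
\begin{proof}
For every prior we have $\E L^k=|\E\one_A^{\otimes k}|^2$, where $|\cdot|$ is the Euclidean norm.
Let $f$ be the point of least norm in the convex hull of $\{\one_A^{\otimes k}:A\in\mathcal A\}$.
Then $|f|^2=q_k(\mathcal A)^k$, and $\langle f,\one_A^{\otimes k}\rangle\ge|f|^2$ for every $A\in\mathcal A$.

For a sequence $s$ of at most $k$ cells, let $F(s)$ be the norm of the slice $f(s,\cdot)$.
If $s$ has length less than $k$ and $F(s)>0$, then define $K_s$ by $(K_s)_e\coloneqq F(se)/F(s)$ for each cell $e$.
This is a template because $\sum_eF(se)^2=F(s)^2$, and there are at most $T^{2k}$ of them.

Fix $A\in\mathcal A$ and let $\beta\coloneqq\max_sK_s(A)$.
Then $\sum_{e\in A}F(se)\le\beta F(s)$ for every $s$ of length less than $k$.
Applying this $k$ times gives
\[
|f|^2\le\langle f,\one_A^{\otimes k}\rangle=\sum_{s\in A^k}F(s)\le\beta^k|f|.
\]
Thus $\beta^2\ge|f|^{2/k}=q_k(\mathcal A)$.
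\end{proof}

\begin{theorem}\label{thm:general}
Let $\mathcal A$ be any family of long clocks.
\begin{compactenum}[i)]
\item If $\rho^2q_k(\mathcal A)\ge(2+\varepsilon)\ln(1/\rho)$, then \textsc{Warped De-Anonymization} is solvable in $n^{O(k)}$ time, given a table of size $n^{O(k)}$ that depends only on $\mathcal A$ and $k$.
\item If $\rho^2q_k(\mathcal A)\le(1-\varepsilon)\ln k$ and $\Lambda^{\omega(1)}\le k\le\rho^{-2}$, then Corollary~\ref{cor:hidden} applies to $\mathcal A$. If a minimizing prior also satisfies $\ln\E e^{3\rho^2L}=o(k)$, for example because $\rho^2T=o(k)$, then the query complexity is $e^{\Omega(k)}$.
\end{compactenum}
\end{theorem}
\begin{proof}
For i), combine Lemma~\ref{lem:dual} and Theorem~\ref{thm:template}.
In ii), a minimizing prior is $(k,\varepsilon)$-unpredictable, so Corollary~\ref{cor:hidden} and Theorem~\ref{thm:sq} give the claims.
\end{proof}

The two thresholds differ by a factor of $O(\ln n)$ in general, and by a constant factor if $k=\rho^{-\Theta(1)}$.
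They coincide asymptotically if $k=\rho^{-2+o(1)}$.

\section{Applications}\label{sec:app}
To bound overlaps, we use that for every $z>0$,
\begin{equation}\label{eq:mgf}
\|L\|_k\le(\ln\E e^{zL}+k)/z .
\end{equation}
Indeed, $\Pr(zL>\ln\E e^{zL}+t)\le e^{-t}$, and a standard exponential variable has $k$-th moment $k!\le k^k$.

\subsection{The Sakoe-Chiba Band}
The band~\cite{SC} $B\coloneqq\{(i,j)\in[T]^2:|i-j|\le b\}$, where $0\le b<T$, has $w\coloneqq2b+1$ diagonals.
Let $\mathcal A_{w,\kappa}$ consist of the clocks $A\subseteq B$ with $|A|\ge\kappa T$.
We assume that $\kappa T\ge(4+\delta)\rho^{-2}\ln n$, so all these clocks are long.

\begin{theorem}\label{thm:band}
Let $\xi\coloneqq\kappa^2\rho^2T/w$, and consider \textsc{Warped De-Anonymization} for $\mathcal A_{w,\kappa}$.
\begin{compactenum}[i)]
\item If $\xi\ge(2+\varepsilon)\ln(1/\rho)$, then it is solvable in polynomial time, and the query complexity is polynomial.
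\item If $\xi\le(2-\varepsilon)\ln(1/\rho)$, then the query complexity is $\exp(\rho^{-2+o(1)})$, and Corollary~\ref{cor:hidden} applies with $M=\exp(\rho^{-2+o(1)})$. The problem is solvable in $\exp(\rho^{-2+o(1)})$ time.
\item For some prior on $\mathcal A_{w,\kappa}$, the edge model has $\Adv_D=1+o(1)$ whenever $1\le D=o(\min\{\xi^{-1},\rho^{-1}\Lambda^{-3}\})$.
\end{compactenum}
\end{theorem}

The lower bounds need a clock that is spread evenly over the band and remains hard to predict after many of its cells are revealed.
The following multiscale construction is in the spirit of~\cite{BPP,HM}.
It is arranged so that the leading constant is exact.

\begin{lemma}\label{lem:prior}
There is a prior on $\mathcal A_{w,\kappa}$ such that, uniformly for $0\le z\le\Lambda^{-5}$,
\[
\ln\E e^{zL}\le(1+o(1))\,z\,(\kappa^2T/w+\Lambda^2)+o(1).
\]
\end{lemma}
\begin{proof}
If $w>T/\Lambda^2$, then we replace $w$ by the largest odd integer not exceeding $T/\Lambda^2$.
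This accounts for the term $\Lambda^2$.
So assume that $w\le T/\Lambda^2$, and recall that $T\ge\rho^{-2}=\Lambda^{\omega(1)}$.

Let $N\coloneqq\lceil w/\Lambda^2\rceil$ and $R\coloneqq\Lambda^3$.
Cut $[T]$ into $J\coloneqq\lfloor T/(NR+w)\rfloor$ blocks of length $NR+w$ and an unused remainder.
Each block consists of $b$ unused layers, then segments $0,\dots,N-1$ of $R$ layers each, and then $b+1$ unused layers.
Since $w=o(NR)$ and $NR=o(T)$, we have $JNR=(1-o(1))T$.

The blocks are treated independently.
For $s\ge1$, let $r(s)$ be the largest power of two dividing $s$, and let
\[
\Delta\coloneqq\sum_{s=1}^{N-1}(r(s)-1)\le(N-1)\log_2N=o(w).
\]
Choose an offset $\theta_0$ uniformly from $\{-b,\dots,b-\Delta\}$.
Choose the increments $\theta_s-\theta_{s-1}$ independently and uniformly from $\{0,\dots,r(s)-1\}$.
Keep each segment independently with probability
\[
\kappa'\coloneqq(1+1/\Lambda)\kappa T/(JNR)=(1+o(1))\kappa .
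\]
The set $A$ contains the cells $(i,i+\theta_s)$ for all layers $i$ of each kept segment $s$.
Offsets lie in $[-b,b]$ and do not decrease within a block, and no cell leaves its block.
Thus $A$ is a clock in $B$.
Its size has mean $(1+1/\Lambda)\kappa T$ and variance at most $RT$, so whp $A\in\mathcal A_{w,\kappa}$.
Conditioning on this event increases $\ln\E e^{zL}$ by at most $o(1)$.
It therefore suffices to analyze the unconditioned clock.

Take two independent copies.
In a fixed block, let $Z$ count the segments that are kept in both copies with equal offsets.
The block contributes $RZ$ to $L$.
A given segment is counted with probability at most $\kappa'^2/(w-\Delta)$.
Any $g$ consecutive positive integers include some $s$ with $r(s)>g/2$.
So the sum of $g$ consecutive increments takes any given value with probability at most $2/g$.
Increments over disjoint intervals are independent.
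Summing over the first of $t$ segments and the $t-1$ gaps between them gives
\[
\E\binom Zt\le\frac{\kappa'^2N}{w-\Delta}\,\Gamma^{t-1},\qquad\text{where }\Gamma\coloneqq\sum_{g=1}^N\frac2g=O(\Lambda).
\]
Let $y\coloneqq e^{zR}-1=(1+o(1))zR$, and note that $y\Gamma=O(1/\Lambda)$.
Then
\[
\E e^{zRZ}=\sum_{t\ge0}y^t\,\E\binom Zt\le1+(1+o(1))\,z\kappa^2NR/w .
\]
Multiplying over the $J$ blocks proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
i) Since $|B|\le wT$, the single template $K\coloneqq\one_B/\sqrt{|B|}$ satisfies $\rho K(A)\ge\sqrt\xi$ for all $A\in\mathcal A_{w,\kappa}$.
Apply Theorem~\ref{thm:template} and Observation~\ref{obs:rule}.

ii) For the prior of Lemma~\ref{lem:prior}, inequality~\eqref{eq:mgf} with $z=\Lambda^{-5}$ gives
\begin{equation}\label{eq:band}
\rho^2\|L\|_k\le(1+o(1))\xi+2\rho^2\Lambda^5k\qquad\text{for all }k\ge1 .
\end{equation}
Take $k\coloneqq\lfloor\rho^{-2}\Lambda^{-5}\rfloor$.
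Then $\ln k=(2-o(1))\ell$, so the prior is $(k,\varepsilon/3)$-unpredictable.
Moreover, $\ln\E e^{3\rho^2L}=O(\ell)=o(k)$.
The lower bounds follow from Theorem~\ref{thm:sq} and Corollary~\ref{cor:hidden}.
The upper bounds are Observation~\ref{obs:rule} and Corollary~\ref{cor:brute}.

iii) Combine~\eqref{eq:band} for $k=D$ with Theorem~\ref{thm:lowdeg}~ii).
\end{proof}

The hard regime already occurs for constant width, for example when $\rho=n^{-1/4}$, $b=4$, and $\delta\le1/2$.
Without a band constraint we have $\xi\le\rho^2$, so part~ii) applies for every polynomial lifetime.
This holds for $\kappa$ arbitrarily close to one.

\subsection{Random Drift}
Let $m\coloneqq\lfloor T/2\rfloor\ge(4+\delta)\rho^{-2}\ln n$.
The \emph{drifting clock} is $\{(t_j,j):j\in[m]\}$, where $t_0=0$ and the steps $t_j-t_{j-1}$ are independent and uniform in $\{1,2\}$.
In the upper bound below, the success probability includes the choice of the clock.

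\begin{theorem}\label{thm:drift}
For the drifting clock, $\pi$ can be found whp in $n^{O(1)}\exp(O(\Lambda^5/(\rho^4T)))$ time, which is polynomial for $T\ge\Lambda^4\rho^{-4}$.
If $k\coloneqq\lfloor1/(\rho^4T)\rfloor\ge\Lambda^{\omega(1)}$, then its prior is $(k,1/2)$-unpredictable and satisfies the hypothesis of Theorem~\ref{thm:sq}.
Hence Corollary~\ref{cor:hidden} applies, and every family that contains the drifting clock whp has query complexity $e^{\Omega(k)}$.
\end{theorem}
\begin{proof}
Let $g\coloneqq\lfloor(\rho^2m/(3\Lambda^2))^2\rfloor$.
If $g=0$, then Corollary~\ref{cor:brute} gives the running time.
Otherwise, guess $t_j$ at all positive multiples of $g$.
There are at most $T^{m/g}=\exp(O(\Lambda^5/(\rho^4T)))$ guesses.
For each guess, predict every $t_j$ by extrapolating with slope $3/2$ from the preceding multiple of $g$.
Let $K$ be the normalized indicator of the cells $(i,j)$ with $j\le m$ and $i$ within $\Lambda\sqrt g$ of this prediction.
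There are at most $3\Lambda\sqrt g\,m$ such cells.
By Hoeffding's inequality, for the correct guess they include all of $A$ whp.
Then $\rho^2K(A)^2\ge\rho^2m/(3\Lambda\sqrt g)\ge\Lambda\ge3\ell$, and Theorem~\ref{thm:template} applies.

For the lower bound, $L$ counts the returns to zero of the difference of two independent walks.
The return probability after $j$ steps is $u_j=\binom{2j}{j}4^{-j}$, and $\sum_{j\ge1}u_js^j\le(1-s)^{-1/2}$ for $0<s<1$.
Let $0<z\le1/8$, $y\coloneqq e^z-1\le2z$, and $s\coloneqq1-4y^2$.
Then
\[
\E e^{zL}=\sum_{t\ge0}y^t\sum_{\substack{j_1,\dots,j_t\ge1\\ j_1+\dots+j_t\le m}}u_{j_1}\cdots u_{j_t}
\le s^{-T}\sum_{t\ge0}\Bigl(\frac y{\sqrt{1-s}}\Bigr)^t=2s^{-T}\le2e^{32z^2T}.
\]
With $z=\sqrt{k/T}\le1/(\rho^2T)=o(1)$, inequality~\eqref{eq:mgf} gives $\rho^2\|L\|_k\le34\rho^2\sqrt{kT}\le34$.
With $z=3\rho^2$, we get $\ln\E e^{3\rho^2L}=O(1)$.
Also $k\le\rho^{-2}$, so all hypotheses hold.
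They persist after conditioning the clock on any event of probability $1-o(1)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
In the model studied here, an unknown clock leaves the statistical threshold for de-anonymization unchanged but moves the threshold for efficient methods.
A band constraint, often seen as a way to speed up a dynamic program, determines how much data these methods need.
A carefully chosen clock is also much harder to undo than random drift.

Several questions remain.
Our algorithm uses $\rho\ge n^{-\gamma}$ with $\gamma<1/3$, and the sharp constant for weaker correlation is open.
So is the exact threshold for general families between the two conditions of Theorem~\ref{thm:general}.
The alternating heuristic of~\cite{FJNR} solves an \textsc{Assignment Problem} in every round, which is not a statistical query, and a direct analysis of it would be valuable.
Finally, real contact networks have sparse layers that are correlated over time, and their layers may be repeated as well as skipped.
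It would be interesting to know whether overlap numbers govern such models too.

\end{document}
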